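# A short proof of the lower bound for error-correcting list-disjunct matrices

Claude

*Autonomous unpublished manuscript*

## 1 Error-correcting list-disjunct matrices

In screening applications it is often enough to narrow $N$ items, at most $d$ of them positive, down to a list that contains all the positives and fewer than $\ell$ other items. The tests may be faulty, with up to $e_0$ false positive and $e_1$ false negative outcomes. How many non-adaptive tests are needed?

We give a short, self-contained proof of the main lower bound in the notes of Ngo and Rudra [10, Theorem 2.17]. One exchange argument replaces their partition of the columns, their Sperner-type inequality and their two covering estimates. The third bound of their theorem needs a correction when $N$ is small or $d/\ell$ is close to 1. Theorem 1.7 makes this correction and implies the printed bound wherever that bound is true (Remark 1.10). We also give a short proof of the companion upper bound [10, Theorem 2.19].

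Throughout, $d,\ell\ge 1$, $e_0,e_1\ge 0$ and $N\ge d+\ell$ are integers, and logarithms are binary. Implied constants are absolute, except that they may depend on the constant in a hypothesis such as $\ell=O(d)$.

### 1.1 Definition and a trivial construction

We identify column $j$ of a binary $t\times N$ matrix $\mathbf M$ with the set $\mathbf M^j\subseteq[t]$ of rows where it has a 1, and write $\mathbf M[S]=\bigcup_{j\in S}\mathbf M^j$.

The naive decoder discards the items that lie in more than $e_1$ negative tests, so it never discards a positive. Suppose $S$ is the set of positives and $X$ is the set of false positive tests. Every test outside $\mathbf M[S]\cup X$ is negative, and in the worst case no other test is. Hence the decoder always returns a valid list exactly when the following condition holds.

**Definition 1.1** (Error-correcting list-disjunct matrix [9, 10])**.** The matrix $\mathbf M$ is *$(d,\ell,e_0,e_1)$-list-disjunct* if, for all disjoint $S,T\subseteq[N]$ with $|S|\le d$ and $|T|\ge\ell$, and all $X\subseteq[t]$ with $|X|\le e_0$, some $j\in T$ satisfies
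$$|\mathbf M^j\setminus(\mathbf M[S]\cup X)|\ge e_1+1.$$
We write $t(d,\ell,e_0,e_1,N)$ for the least number of rows of such a matrix.

Taking $X=\emptyset$ gives the error-free property:
$$\text{if } |S|\le d, \text{ then fewer than } \ell \text{ columns outside } S \text{ are contained in } \mathbf M[S]. \tag{1}$$

The simplest design tests each item by itself $r$ times, where from now on
$$r:=e_1+1+\lfloor e_0/\ell\rfloor .$$

**Proposition 1.2.** *We have $t(d,\ell,e_0,e_1,N)\le rN$.*

*Proof.* Stack $r$ identity matrices. The columns are disjoint, so some $j\in T$ has at most $\lfloor e_0/\ell\rfloor$ of its $r$ rows in $X$, and none in $\mathbf M[S]$. □

### 1.2 Lower bounds

#### 1.2.1 Known bounds

For $\ell=1$ and large $N$, D'yachkov and Rykov [5] proved the bound $\Omega(d^2\log N/\log d)$. Combinatorial proofs were given by Ruszinkó [11], Füredi [8], and Alon and Asodi [1]. They rest on the private subsets of Erdős, Frankl and Füredi [7].

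For general $\ell$ and faulty tests, Theorem 2.17 of [10] (see also Ngo, Porat and Rudra [9]) makes three assertions. The first two are (4) and (5) below. The third is that, for $d\ge\min\{\ell+2,2\ell\}$,
$$t(d,\ell,e_0,e_1,N)=\Omega\left(\frac{d^2/\ell}{\log(d/\ell)}\log\frac{N-d}{\ell}+e_0+de_1\right). \tag{2}$$

The argument in [10] extends Füredi's. It leads to a denominator of order $\log(d^2/\ell)$, as does the earlier bound of De Bonis, Gąsieniec and Vaccaro [4] quoted there. This falls short of (2) when, for example, $\ell\approx d/\log d$. Chlebus and Kowalski [3] state a bound with the smaller denominator for selectors, which are a special kind of list-disjunct matrix. The proof below gives the smaller denominator for all list-disjunct matrices.

**Remark 1.3.** Bound (2) cannot hold in its whole stated range, because $t(d,\ell,0,0,N)\le N$. For $\ell=1$ and $N=2d$ it would give $2d=\Omega(d^2)$. For $d=\ell+2$ and $N=d+2\ell$ it would give $3\ell+2=\Omega(\ell^2)$. We will therefore cap the first term at $rN$ and write $\log(2d/\ell)$ in its denominator.

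#### 1.2.2 Our bounds

In this section $\mathbf M$ is a $t\times N$ matrix that is $(d,\ell,e_0,e_1)$-list-disjunct. We begin with two easy facts. The first is the counting bound of D'yachkov and Rykov [6]. The second is the column-swapping argument of [10], written as an induction.

**Proposition 1.4.** *We have $t\ge d\log\frac{N}{d+\ell-1}$.*

*Proof.* By (1), a union of $d$ columns contains at most $d+\ell-1$ columns, so it equals $\mathbf M[S]$ for at most $\binom{d+\ell-1}{d}$ sets $S$ of size $d$. Thus
$$2^t\ge\binom Nd\Big/\binom{d+\ell-1}{d}\ge\left(\frac N{d+\ell-1}\right)^d. \qquad □$$

**Proposition 1.5.** *If $S,T\subseteq[N]$ are disjoint, $|T|\ge\ell$ and $|S|+|T|\le d+\ell$, then*
$$|\mathbf M[T]\setminus\mathbf M[S]|\ge(|T|-\ell+1)(e_1+1)+e_0 .$$
*In particular, taking $S=\emptyset$ and $|T|=d+\ell$,*
$$t\ge(d+1)(e_1+1)+e_0. \tag{3}$$

*Proof.* Note that $|S|\le d$. By definition, deleting any set of at most $e_0$ rows from $\mathbf M[T]\setminus\mathbf M[S]$ leaves at least $e_1+1$ rows. This settles the case $|T|=\ell$. If $|T|>\ell$, take $j\in T$ with $|\mathbf M^j\setminus\mathbf M[S]|\ge e_1+1$, move it from $T$ to $S$, and apply induction. □

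We turn to the main step. For $\ell=1$, one can set aside a few heavy columns, cut a remaining column into small pieces, and observe that one of the pieces identifies that column [1, 11]. Our Claim 1 below is this known removal step.

What should be identified when $\ell>1$? We identify $\ell$ columns at once, from the *union* of $\ell$ pieces. Such a union is cheaper to describe than $\ell$ separate pieces, and this saving turns $\log(d^2/\ell)$ into $\log(d/\ell)$.

**Lemma 1.6.** *Let $k,w$ be positive integers with $4k\ell\le d$ and $t\le 2k^2\ell w$. Then $N\le\ell\,(4k)^{2w}$.*

*Proof.* A *piece* is a set of at most $w$ rows, labelled with one column that contains it, called its *owner*. A *bundle* is a set of $\ell$ pieces with distinct owners. For each set of rows that is the union of a bundle, fix one bundle with this union and call it *canonical*.

**Claim 1.** There is a set $H$ of at most $2k\ell$ columns such that $|\mathbf M^j\setminus\mathbf M[H]|\le kw$ for every $j$.

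**Claim 2.** Every set $T\subseteq[N]\setminus H$ of size $2\ell$ contains all the owners of some canonical bundle.

We first derive the lemma from the claims. The union of a bundle has at most $\ell w$ rows. By the standard estimate $\sum_{i\le m}\binom ai\le(ea/m)^m$ for $1\le m\le a$, the number of canonical bundles is at most
$$\sum_{i\le\ell w}\binom{2k^2\ell w}{i}\le(6k^2)^{\ell w}.$$
Put $n=N-|H|$. If $n\ge2\ell$, a uniformly random $2\ell$-subset of $[N]\setminus H$ contains $\ell$ given columns with probability at most $(2\ell/n)^\ell$. Claim 2 then gives $1\le(6k^2)^{\ell w}(2\ell/n)^\ell$. So in all cases $n\le2\ell(6k^2)^w$, and
$$N\le 2k\ell+2\ell(6k^2)^w\le\ell(16k^2)^w.$$

To prove Claim 1, start with $H=\emptyset$. While some column has more than $kw$ rows outside $\mathbf M[H]$, add it to $H$. This happens at most $t/(kw)\le2k\ell$ times.

To prove Claim 2, call a set of at most $2k\ell$ pieces a *cover* if its union contains $\mathbf M[T]\setminus\mathbf M[H]$. Covers exist, since each of the $2\ell$ sets $\mathbf M^j\setminus\mathbf M[H]$, $j\in T$, splits into at most $k$ pieces. Choose a cover in which as few pieces as possible have their owner in $T$.

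Let $S$ consist of $H$ and all the owners in this cover. Then $|S|\le4k\ell\le d$ and $\mathbf M[T]\subseteq\mathbf M[S]$, so by (1) more than $\ell$ members of $T$ lie in $S$. They are not in $H$, so they are owners. Hence the cover includes a bundle whose owners all lie in $T$.

Exchange this bundle for the canonical bundle with the same union. The result is again a cover. By minimality, all $\ell$ owners of the canonical bundle lie in $T$. □

**Theorem 1.7.** *For all $N\ge d+\ell$,*
$$t(d,\ell,e_0,e_1,N)=\Omega\left(d\log\frac N{d+\ell-1}+e_0+de_1\right). \tag{4}$$
*If $\ell=O(d)$, and in particular if $\ell=\Theta(d)$, then*
$$t(d,\ell,e_0,e_1,N)=\Omega\big(d\log(N/d)+e_0+de_1\big). \tag{5}$$
*If $d\ge\ell$, then with $r=e_1+1+\lfloor e_0/\ell\rfloor$,*
$$t(d,\ell,e_0,e_1,N)=\Omega\big(\min\{F,rN\}+e_0+de_1\big),\qquad F:=\frac{d^2/\ell}{\log(2d/\ell)}\log\frac N\ell. \tag{6}$$
*If moreover $N\ge d^2/\ell$, the minimum in (6) can be replaced by $F$.*

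*Proof.* Proposition 1.4 and (3) give (4). Since $t>d$ by (3), changing the argument of the logarithm by a constant factor costs only $O(t)$, and (5) follows.

For (6), in view of (3), it suffices to show that $t=\Omega(F)$ or $t=\Omega(rN)$. If $\ell\le d<5\ell$, then $F\le5d\log(5N/d)=O(t)$ by (5) and $t>d$. So let $d\ge5\ell$, and put
$$k=\left\lfloor\frac d{5\ell}\right\rfloor\ge\frac d{10\ell},\qquad w=\left\lceil\frac t{2k^2\ell}\right\rceil .$$
Lemma 1.6 gives $N/\ell<(d/\ell)^{2w}$. If $w\ge2$, then
$$t>2k^2\ell(w-1)\ge k^2\ell w\ge\frac{d^2}{100\ell}\cdot\frac{\log(N/\ell)}{2\log(d/\ell)}\ge\frac F{200}.$$
Since $w=1$ forces $N<d^2/\ell$, the proof is complete for $N\ge d^2/\ell$.

It remains to show that $t=\Omega(rN)$ when $w=1$. Take $H$ from Claim 1. As $N-|H|\ge N/2\ge2\ell$, there are at least $N/(8\ell)$ pairwise disjoint $2\ell$-subsets of $[N]\setminus H$. Call a row of $\mathbf M[T]$ *private* to $T$ if no column outside $T$ contains it. Disjoint sets share no private row, so one of our sets $T$ has at most $8\ell t/N$ private rows.

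The set $\mathbf M[T]\setminus\mathbf M[H]$ has at most $2k\ell$ rows. For each of them that is not private, pick a column outside $T$ containing it. Let $S$ consist of $H$ and the picked columns. Then $S\cap T=\emptyset$, $|S|\le4k\ell\le d-\ell$, and every row of $\mathbf M[T]\setminus\mathbf M[S]$ is private. Proposition 1.5 yields
$$8\ell t/N\ge(\ell+1)(e_1+1)+e_0\ge\ell r,$$
that is, $t\ge rN/8$. □

**Remark 1.8.** We have not optimized constants. For fixed $\ell$, the explicit constant in [10, Lemma 2.16] is better than our $1/200$.

### 1.3 Probabilistic upper bounds

For the upper bound we use the standard matrix with independent entries instead of a concatenated code. The result contains both parts of [10, Theorem 2.19]. For $\ell\le d$ it also lowers the coefficient of $e_0$ to $d/\ell$, which matches a lower bound of Cheraghchi [2].

**Theorem 1.9.** *If $\ell\le d$, then*
$$t(d,\ell,e_0,e_1,N)=O\big((d^2/\ell)\log(N/d)+(d/\ell)e_0+de_1\big).$$
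*If $\ell=\Omega(d)$, then $t(d,\ell,e_0,e_1,N)=O(d\log(N/d)+e_0+de_1)$.*

*Proof.* Increasing $\ell$ weakens Definition 1.1, so the second statement follows from the first, applied with $\min\{\ell,d\}$ in place of $\ell$. Let $\ell\le d$. If $N\le2d$, the bound follows from Proposition 1.2 and $\log(N/d)\ge\log(1+\ell/d)\ge\ell/d$.

For $N>2d$, let each entry of $\mathbf M$ be 1 independently with probability $p=1/(d+\ell)$. Fix disjoint $S,T$ with $|S|=d$ and $|T|=\ell$, and put $Z=|\mathbf M[T]\setminus\mathbf M[S]|$. Each row is counted by $Z$ with probability at least $\ell p(1-p)^{d+\ell-1}\ge\ell/(6d)$. By Markov's inequality,
$$\mathrm{Prob}[Z\le e_0+\ell e_1]\le2^{e_0+\ell e_1}\,\mathrm E[2^{-Z}]\le2^{e_0+\ell e_1}\left(1-\frac{\ell}{12d}\right)^t\le2^{e_0+\ell e_1-t\ell/(12d)}.$$
There are at most $(eN/d)^{2d}$ pairs $(S,T)$. Hence, once
$$t>\frac{12d}{\ell}\big(2d\log(eN/d)+e_0+\ell e_1\big),$$
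some matrix has $Z>e_0+\ell e_1$ for every pair. This matrix is list-disjunct. Indeed, a violation of Definition 1.1 persists when we shrink $T$ to size $\ell$ and then enlarge $S$ to size $d$ outside $T$, and it then gives $Z\le e_0+\ell e_1$. □

**Remark 1.10.** Our correction of (2) loses nothing. Let $L=\min\{F,rN\}+e_0+de_1$ be the bound in (6), let $G$ be the first term in (2), and let $t=t(d,\ell,e_0,e_1,N)$. Consider any family of parameters in the stated range of (2) on which (2) is true.

- If $d\ge2\ell$, then $G\le2F$. Also $G=O(t)=O(rN)$ by Proposition 1.2. So $G=O(L)$.
- If $\ell<d<2\ell$, then Theorem 1.9 and Proposition 1.2 give $t=O(L)$. So again $G=O(t)=O(L)$.

In both cases (6) implies (2) on that family.
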